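# Learning Partially Observable STRIPS Action Models from Frequent Noisy Readings in Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir showed that an agent can track all always-executable STRIPS models consistent with its experience in a formula of size $O(nm^{k+1})$. Here there are $m$ actions, and each of $n$ fluents is read without error at least once every $k$ steps. We keep this frequency assumption and let each reading be flipped independently with probability $\eta<1/2$. We give a deterministic online algorithm whose memory is independent of the length of the run. With high probability, its summary stays within a prescribed total variation distance of the Bayesian posterior at all times, even when actions are chosen adaptively. For the uniform prior, $n\le m$, fixed $k$ and $\eta>0$, and sufficiently small fixed error parameters, it uses $O(nm^{k+2}\log m)$ bits, and we prove a matching lower bound for every algorithm. We also give an exact filter for a bounded number of arbitrary sensor errors, which uses $O(nm^k)$ bits when there are none. Polynomial memory still suffices for unknown preconditions on a bounded number of fluents, if action failures are reported correctly.

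## 1 Introduction

An agent that does not know what its actions do has to learn their effects while it tracks the state of the world. It usually sees only part of that state, and some of what it sees is wrong. A robot may press a switch, walk to the next room, and find the light off. The switch may be unrelated to the light, the walk may have undone its effect, or the sensor may have failed. The robot should keep all three explanations and weigh them by the evidence.

Amir [1] called the error-free version of this problem *simultaneous learning and filtering* (SLAF). His main result (Corollary 18 and the discussion after it) concerns always-executable STRIPS actions. If every fluent is observed at least once every $k$ steps, the consistent states and models are described indefinitely by a formula of size $O(nm^{k+1})$. Each update takes time linear in that formula. The result needs correct observations, since one wrong reading can eliminate the true model.

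In this paper we extend that result to noisy sensors. We keep the same observation frequency throughout and assume nothing about how actions are chosen. In particular, the run need not be random, and it need not identify the model.

First, we treat up to $K$ arbitrary errors per fluent. The exact set of explanations can be maintained in $O(nm^k(1+K^2k\log m))$ bits, with $O(k)$ time per reading (Theorem 6). The case $K=0$ is Amir's problem, with smaller space and update time.

Our main result treats random errors, whose number grows without bound. A summary of bounded size represents the posterior up to total variation distance $\varepsilon$ for all time, with probability $1-\delta$ (Theorem 9). This holds for any prior that is a product over fluents, given an upper bound on the noise rate and a lower bound on the prior weight of the truth. The main tool is a procedure that, with high probability, certifies the true value behind all but a bounded number of readings (Theorem 8).

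We then prove a lower bound (Theorem 10). For the uniform prior, $n\le m$, fixed $k$, fixed positive noise, and sufficiently small fixed $\varepsilon,\delta$, the memory required is

$$\Theta(nm^{k+2}\log m)\ \text{bits}.$$

Finally, we allow correlated priors and unknown preconditions of bounded width, with correctly reported failures (Theorem 12).

As in [1], the upper bounds concern maintaining a representation. The summary gives the relative weight and current state of any proposed model in one pass. We do not claim that marginal probabilities can be computed from it in polynomial time.

The closest previous work is that of Amir and Chang [2]. They extend [1] to unknown preconditions when actions succeed, and to observed failures when preconditions are known. Shahaf and Amir [13] treat action schemas with a representation that grows with the trace. Both assume correct observations.

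Noisy traces have been approached with classifiers [11] and graphical models [8, 15], and visual traces with approximate probabilistic inference [7]. Lamanna and Serafini [8], in particular, derive posterior probabilities of preconditions and effects. We know of no earlier guarantee that the joint posterior is approximated in memory independent of the trace length. Dean et al. [5] prove guarantees for learning automata from noisy outputs, but their learner controls the exploration and is given a distinguishing sequence.

We use several known ideas. Our constraints are Amir's explanation formulas. Keeping the hypotheses that fit all but a few examples goes back to Mitchell [10]. Keeping only examples on which surviving hypotheses may disagree is the idea of selective sampling [3]. Our certification guarantee is of the "knows what it knows" kind [9]. The lower bound ends with the standard entropy argument for random access codes [12].

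## 2 Filtering Transition Relations under Noise

There are $n$ fluents and $m\ge2$ actions. Truth values are $+1$ and $-1$, written $+$ and $-$. A *hypothesis* $x=(x_f)$ gives each fluent $f$ an initial value and, for each action $a$, an effect $x_f(a)\in\{+,-,0\}$. The effect $0$ keeps the value of $f$, and the other two set it. There are $H=2\cdot3^m$ choices of $x_f$. The true hypothesis is $x^*$. Until Section 4.4 every action is executable.

At step $t$ an action $a_t$ and a set $O_t$ of fluents are chosen, possibly depending on everything earlier. The action is executed, and each fluent in $O_t$ is read once. A reading is the true value, flipped with probability $\eta\in[0,1/2)$ independently of the past and of the other flips. Every run in this paper has *gap $k$*: each fluent is read at least once in any $k$ consecutive steps.

**Definition 1 (Noisy Filtering Semantics)** *Let $c_t(x)=\sum_f c_{t,f}(x_f)$ be the number of readings through step $t$ that differ from the values predicted by $x$. Put $\theta=\eta/(1-\eta)$. The posterior for a prior $\pi$ is*

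$$P_t(x)\ \propto\ \pi(x)\,\theta^{c_t(x)}\qquad(0^0=1).$$

This is Bayes' rule whenever the choices $(a_t,O_t)$ depend on $x^*$ only through earlier observations.

Given the actions, a hypothesis determines a pair consisting of the current state and a transition relation. So $P_t$ induces a distribution on these pairs, and total variation bounds pass to that distribution. For $\eta=0$ its support is the transition belief state of [1].

**Example 2** *The fluent* lit *is read after every action. The agent performs* wait*, then* sw-on*, then* wait *another $r\ge2$ times. It reads $-$ once and then $+$ throughout. Suppose a hypothesis says that the light starts off and that both actions keep it. This hypothesis conflicts with only one of the transitions between consecutive readings, yet it contradicts $r+1$ readings. So counting violated transitions does not give the likelihood.*

*If instead the last reading is flipped, then* wait *appears to take $+$ to $+$ and also $+$ to $-$. The logical belief state becomes empty.*

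Memory is measured in bits. Time is measured in operations on words long enough to address the memory, after tables have been initialized. The prior is used only when a summary is queried, and its description is not counted.

## 3 Logical Filtering with Faulty Readings

This section uses no probability. We fix a fluent $f$ and write $x$ for $x_f$.

### 3.1 Representing Weighted Belief States

Let $y_1,y_2,\dots$ be the readings of $f$. The *block* $B_j$ is the word of actions executed between readings $j-1$ and $j$, with $B_1$ beginning at the start of the run. The number of words of length at most $k$ is

$$M=\sum_{i=0}^k m^i\le 2m^k.$$

Let $x(B)$ be the last nonzero effect in $B$, or $0$ if there is none. Let $v_0(x)$ be the initial value. The value predicted for reading $j$ is

$$v_j(x)=\begin{cases}x(B_j)&\text{if }x(B_j)\ne0,\\ v_{j-1}(x)&\text{otherwise.}\end{cases}$$

A *type* is a triple $(u,B,u')$ with $u,u'\in\{+,-\}$ and $B$ a block. There are $4M$ types. A hypothesis *satisfies* the type if, under its effects, $B$ takes $u$ to $u'$.

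This condition is an explanation formula of [1]. Let $l$ be the literal corresponding to $u'$. Start with the truth value of $u=u'$, and apply $expl\leftarrow a^l\vee(a^{f\circ}\wedge expl)$ for each action $a$ of $B$. Here $a^l$ says that $a$ causes $l$, and $a^{f\circ}$ says that $a$ keeps $f$.

**Definition 3 (Summary)** *A summary consists of a set of types and a list of segments. A segment has a start value, which is a sign or the symbol $v_0$, and a sequence of pairs $(B,y)$. A closed segment also has an end value.*

*The formula $\varphi_f$ says that all types in the set are satisfied, and that the blocks of every closed segment take its start value to its end value.*

*The penalty $\hat c_f(x)$ is found by running every segment from its start value under $x$ and counting the stored readings that $x$ contradicts.*

### 3.2 Filtering Summaries

Figure 1 builds a summary. With each reading it receives a *label* $u_j\in\{+,-,?\}$, and we set $u_0=\,?$. At first the labels will be the readings themselves. In Section 4 they will be certified values.

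```
PROCEDURE Compress(B_j, y_j, u_j)
Parameter: an integer K ≥ 0. Each type has a counter, initially 0.
1. If u_{j-1} = ? or u_j = ?, call reading j new.
   Otherwise let τ = (u_{j-1}, B_j, u_j). If the counter of τ is
   below 2K, increase it and call reading j new.
2. If some reading i with j-K ≤ i ≤ j is new, STORE reading j:
   (a) If no segment is open, open one with start value u_{j-1}
       (the symbol v_0 if j = 1).
   (b) Append (B_j, y_j) to the open segment.
3. Otherwise DROP reading j:
   (a) If a segment is open, close it with end value u_{j-1}.
   (b) Add τ to the set of types.
```

**Figure 1.** Updating the summary of one fluent.

A dropped reading is not new. Hence $j\ge2$ for every dropped $j$, and both $u_{j-1}$ and $u_j$ are signs.

**Lemma 4** *At every time, $x\models\varphi_f$ if and only if*

$$v_{j-1}(x)=u_{j-1}\ \text{ and }\ v_j(x)=u_j\quad\text{for every dropped }j.\tag{1}$$

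*For such $x$,*

$$c_{t,f}(x)=\hat c_f(x)+\#\{j\text{ dropped}:y_j\ne u_j\}.\tag{2}$$

**Proof.** Every segment starts at $v_0$ or at the label of a dropped reading. So (1) implies all the constraints in $\varphi_f$.

Conversely, assume $\varphi_f$ and use induction over the dropped readings $j$. If $j-1$ was dropped, then $v_{j-1}(x)=u_{j-1}$ by induction. Otherwise $j-1$ ends a closed segment. Its start value agrees with $x$ by induction, so its end constraint gives the same equality. The type of reading $j$ then gives $v_j(x)=u_j$.

Under (1), running the segments reproduces $v_j(x)$ at every stored reading. This gives (2). ∎

The last term of (2) does not depend on $x$. The current value of $f$ under any $x\models\varphi_f$ is also available. Take the last label, or run the open segment if there is one, and apply the actions executed since the last reading.

### 3.3 Exactness and Size

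**Lemma 5** *If at most $Q$ of the labels $u_1,u_2,\dots$ are $?$, then Compress stores at most*

$$J=(K+1)(8KM+2Q+1)$$

*readings. Moreover, let $z_1,z_2,\dots$ be signs with $u_j\in\{z_j,?\}$. If $v_j(x)\ne z_j$ for at most $K$ of the readings so far, then $x\models\varphi_f$.*

**Proof.** At most $2Q+1$ readings are new because of a label $?$, and at most $2K$ are new for each type. Each new reading causes at most $K+1$ readings to be stored.

Say that $x$ *deviates* at $i\ge1$ if $v_i(x)\neq z_i$. Suppose that (1) fails at a dropped reading $j$. Then $x$ deviates at some $j'\in\{j-1,j\}$. Let $i$ be the least index such that $x$ deviates at all of $i,\dots,j'$. There are at most $K$ deviations, so $j-K\le i\le j$.

Since $j$ was dropped, $i$ is not new. Thus $i\ge2$, and the type $\tau=(z_{i-1},B_i,z_i)$ has occurred at least $2K+1$ times.

The hypothesis deviates at $i$ and not at $i-1$, so it violates $\tau$. At every occurrence $i'$ of $\tau$ it therefore deviates at $i'-1$ or at $i'$. One deviation accounts for at most two occurrences. So there are more than $K$ deviations, a contradiction. ∎

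**Theorem 6 (Exact Filtering with $K$ Errors)** *Consider always-executable STRIPS actions and any run with gap $k$ and arbitrary readings. The set of hypotheses that contradict at most $K$ readings of each fluent, together with their current states, can be represented exactly at all times in*

$$O\big(nm^k(1+K^2k\log m)\big)$$

*bits. An update takes $O(1)$ time per action and $O(k)$ time per reading.*

**Proof.** Run Compress for each fluent with $u_j=z_j=y_j$. By Lemmas 4 and 5, $c_{t,f}(x_f)\le K$ holds exactly when $x_f\models\varphi_f$ and $\hat c_f(x_f)\le K$.

The set of types is a table of $4M$ bits, and the counters take $O(M\log(K+2))$ bits. Each stored reading takes $O(k\log m)$ bits, and Lemma 5 applies with $Q=0$. Step 2 needs only a countdown from the last new reading.

Keep one buffer of the last $k$ actions and, for each fluent, the time of its last reading modulo $k+1$. A block and its table index can then be formed in $O(k)$ time. ∎

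## 4 Factored Learning and Filtering with Random Noise

Under random noise the true hypothesis eventually exceeds any error budget. We therefore apply Lemma 5 with $z_j$ equal to the true value. This requires labels that are correct and seldom equal to $?$.

Put $\mu=1-2\eta$. The algorithms are given a number $\gamma$ with $0<\gamma\le\mu$, and they do not need to know $\eta$.

Order all readings by time, breaking ties in a fixed order. A *sample* is a subsequence of the readings in which each member carries a sign $s$. Both membership and sign must be determined before the flip of that reading is drawn. The sign is $+$ unless stated otherwise.

Write $y$ for a reading and $v^*$ for its true value. A sample is *$D$-regular* if, for every $N\ge D$ up to its length, its first $N$ members satisfy

$$\Big|\sum s\,(y-\mu v^*)\Big|<\gamma N/3.$$

**Lemma 7** *A sample fails to be $D$-regular with probability at most $2\exp(-\gamma^2D/18)$.*

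**Proof.** Let $X$ be the running sum and $N$ the number of members so far. Each summand has conditional mean zero and lies in an interval of length $2$. Put $\alpha=\gamma/3$. By Hoeffding's lemma [6], the two processes $\exp(\pm\alpha X-\alpha^2N/2)$ are nonnegative supermartingales starting at $1$.

If $|X|\ge\alpha N$ with $N\ge D$, one of them reaches $\exp(\alpha^2D/2)$. By Ville's inequality [14], such a process ever reaches a value $b$ with probability at most $1/b$. ∎

### 4.1 Certifying Readings

Fix a fluent again. A majority vote over the occurrences of a block $B$ gives a sign $\sigma(B)$ that is correct, with high probability, if $B$ sets the fluent. The difficulty is to tell whether $B$ sets the fluent or merely keeps it. That depends on the value before $B$, which may itself be uncertain. The preceding readings cannot simply be averaged, because the agent may have chosen $B$ after seeing them.

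Figure 2 attaches a *level* to its estimate of the fluent and keeps separate statistics for each level. We will show that the number of wrong promotions decreases geometrically with the level, so there are none at the top.

For $\delta\in(0,1)$, let $L$ be the least positive integer with $\exp(L)\ge4Q/\delta$, where

$$D=\text{the least odd integer}\ge 18L/\gamma^2,\qquad R=\lceil2L/\gamma\rceil,\qquad Q=2M(R+1)^2D^2.\tag{3}$$

Then $L=O(\log(M/\gamma\delta))$ and $Q=O(ML^4/\gamma^6)$.

```
PROCEDURE Certify(B, y)
Initially est = +, ℓ = 0, the queue is empty, and σ(B) = fresh for
all B. For every block B and level 0,...,R there is a cell with two
counters N and S, initially 0.

1. If σ(B) = fresh:
   Tally y for B. If this is the D-th occurrence of B, set σ(B) to
   the majority of its D readings.
   In either case set ℓ ← 0 and empty the queue.
2. Else if σ(B) = -est (a SWITCH):
   Set est ← σ(B), empty the queue, and visit the cell (B, ℓ).
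   (a) Unless ℓ = R and N = D, set N ← N+1 and S ← S + y·est.
   (b) If N < D, set ℓ ← 0.
   (c) Else if S < 2γN/3, set σ(B) ← 0 and ℓ ← 0.
   (d) Else set ℓ ← min(ℓ+1, R) (a PROMOTION).
3. Else (a QUIET reading), do nothing if ℓ = R. If ℓ < R, append
   (B, y) to the queue, and if the queue now has D entries, let s be
   the majority of their readings and do the following.
   (a) If s = est, or σ is 0 on every block in the queue,
       set est ← s and ℓ ← R, and empty the queue.
   (b) Otherwise remove the oldest entry (B', y') and set σ(B') ← 0.
4. Return est if ℓ = R, and ? otherwise.
```

**Figure 2.** Certifying the values of one fluent.

**Theorem 8** *On every run with gap $k$, Certify returns $?$ at most $Q$ times. It uses $O(Qk\log m)$ bits and $O(k+D)$ time per reading. With probability at least $1-\delta$, every sign that it ever returns is the true value.*

**Proof.** *The number of answers $?$.* An *event* is the initialization or a reading that is not quiet. A *reset* is the initialization or an execution of step 1, 2(b) or 2(c). Every event is a reset or a promotion. The number of resets is at most

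$$1+MD+M(R+1)(D-1)+M\ \le\ U:=M(R+2)D.$$

Between resets the level never decreases, so at most $R-1$ promotions in between leave it below $R$. Hence at most $RU$ events leave the level below $R$. Every maximal stretch of quiet readings answered $?$ directly follows such an event.

Consider $2D$ consecutive readings in such a stretch. At the $D$-th, the queue holds the first $D$ of them and test 3(a) fails. So some block in the queue has $\sigma\ne0$. Within $D-1$ more readings its entry is removed, and by then its $\sigma$ is $0$.

The value $\sigma(B)=0$ is permanent, so there are at most $M$ disjoint groups of $2D$ such readings. The number of answers $?$ is therefore at most

$$RU+RU(2D-1)+2DM\le Q.$$

It follows that at most $Q+1$ readings arrive at a level below $R$. So all counters have absolute value at most $Q+1$. The memory is $O(MR\log Q+Dk\log m)$, which is $O(Qk\log m)$ because $\ln Q\le L\le R$. The time bound is immediate.

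*The samples.* Consider the following samples:

- for each block, its occurrences;
- for each cell, the switches that visit it;
- for each $i\le Q+1$, all readings of the fluent starting with the $i$-th one that arrives at a level below $R$.

There are at most $M(R+2)+Q+1\le2Q$ of them. By Lemma 7, all are $D$-regular except with probability $4Q\exp(-L)\le\delta$. Assume that they are.

If the first $D$ members of one of these samples have the same true value, then that value is the majority of their readings. This applies to every full queue, which is the beginning of a sample of the third kind.

*The invariants.* We prove the following by induction on the readings.

- **(I)** If $B$ is not fresh, then $x^*(B)\in\{0,\sigma(B)\}$.
- **(II)** If $\ell=R$, then *est* is the true value.

By (I), the block of a quiet reading has effect $0$ or *est*. Consequently:

$(*)$ If the true value equals *est* before the block of a quiet reading, it has that same value after the block.

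*Step 1.* If $x^*(B)\ne0$, all occurrences of $B$ have true value $x^*(B)$. The majority is therefore correct, and (I) holds.

*Step 3(a).* Suppose $s=\textit{est}$. Then the true values in the queue are not all $-\textit{est}$. By $(*)$ the last one equals *est*. Suppose instead that every block in the queue has $\sigma=0$. Then the true values are constant, and so equal $s$. In both cases (II) holds.

*Step 3(b).* Here $s=-\textit{est}$. If $x^*(B')\ne0$, then $x^*(B')=\textit{est}$, and by $(*)$ all true values in the queue equal *est*. This contradicts the majority, so (I) holds.

*Step 2(c).* If $x^*(B)\ne0$, every visit to the cell has true value $\sigma(B)$. Regularity gives $S>\mu N-\gamma N/3\ge2\gamma N/3$, so this step is not taken. Again (I) holds.

*Step 2(d).* It remains to show that a promotion to level $R$ leaves a correct estimate. Call a visit to a cell of $B$ *right* if the true value after it is the sign $\sigma(B)$ used in that visit, and *wrong* otherwise.

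At any promotion, let $N^+$ and $N^-$ be the numbers of right and wrong visits counted in the cell. Regularity gives $\mu(N^+-N^-)>S-\gamma N/3\ge\gamma N/3$. Since $\mu\le1$,

$$N^-<\rho N^+,\qquad\text{where }\rho=\frac{3-\gamma}{3+\gamma}\le\exp(-2\gamma/3).\tag{4}$$

If a cell of $B$ has a wrong visit, then $x^*(B)=0$ by (I). A switch reverses the estimate, so every right visit to that cell arrived with a wrong estimate.

At level $R$ all visits arrive with a correct estimate, by (II). A wrong promotion from level $R$ would therefore have $N^+=0$, contradicting (4).

For lower levels, count up to and including the present reading. Let $W_0\le U$ be the number of resets that left a wrong estimate. For $0\le\ell<R$, let $W_{\ell+1}$ be the number of wrong promotions from level $\ell$. Apply (4) at the last wrong promotion of each cell of level $\ell$ that has one, and sum. This gives

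$$W_{\ell+1}\le\rho\cdot\#\{\text{switches arriving at level }\ell\text{ with a wrong estimate}\}.$$

Map each switch on the right to the preceding event. This map is injective. Step 3(a) did not occur between the two, since $\ell<R$. So the event left the same level and the same estimate, and by $(*)$ that estimate was already wrong. The event is thus counted in $W_\ell$.

Hence $W_{\ell+1}\le\rho W_\ell$, and

$$W_R\le U\exp(-2\gamma R/3)\le Q\exp(-L)<1.$$

No promotion from level $R-1$ is wrong, which proves (II). ∎

### 4.2 Always-Executable STRIPS Actions

Figure 3 combines the two procedures.

```
PROCEDURE Noisy-SLAF
Keep one copy of Certify and one of Compress for each fluent.
At step t, for each f in O_t, with block B and reading y:
1. Set u ← Certify_f(B, y).
2. Call Compress_f(B, y, u).
```

**Figure 3.** SLAF with noisy readings.

Let $\varphi_t=\bigwedge_f\varphi_f$ and $\hat c_t=\sum_f\hat c_f$ after step $t$. The summary represents the distribution

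$$\hat P_t(x)\ \propto\ \pi(x)\,\theta^{\hat c_t(x)}\,\mathbf 1[x\models\varphi_t].$$

**Theorem 9 (Main Theorem)** *Consider always-executable STRIPS actions, a possibly adaptive run with gap $k$, and a noise rate $\eta\le(1-\gamma)/2$. Let $\varepsilon,\delta\in(0,1)$, and let $\pi=\prod_f\pi_f$ satisfy $\pi_f(x_f^*)\ge p>0$ for all $f$. Run Noisy-SLAF with*

$$K=\Big\lceil\frac{18}{\gamma^2}\ln\frac{4nH}{\varepsilon\delta p}\Big\rceil,$$

*and with $\delta/2n$ in place of $\delta$ in (3). Put $\Lambda=\log(nm^k/\gamma\delta)$.*

1. *On every run, of any length, the memory is $O\big(nm^k\,K\,(K+\gamma^{-6}\Lambda^4)\,k\log m\big)$ bits. The time is $O(1)$ per action and $O(k+\gamma^{-2}\Lambda)$ per reading.*
2. *With probability at least $1-\delta$, the following hold for all $t$ simultaneously: $x^*\models\varphi_t$; $\hat P_t$ is exactly $P_t$ conditioned on $\varphi_t$; and the total variation distance between $\hat P_t$ and $P_t$ is at most $\varepsilon$.*

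**Proof.** Part 1 follows from Theorem 8, Lemma 5, and the implementation in Theorem 6.

For part 2, Theorem 8 shows that all labels other than $?$ are correct, except with probability $\delta/2$.

For each $f$ and $x_f$, take the sample of readings of $f$ at which $x_f$ predicts a value different from the true one, with signs $s=v^*$. By Lemma 7, these $nH$ samples are all $K$-regular except with probability $2nH\exp(-\gamma^2K/18)\le\delta/2$. Assume both good events.

Apply Lemma 5 with $z_j=v_j(x_f^*)$. It gives $x^*\models\varphi_t$. By (2), $c_t-\hat c_t$ is constant on the models of $\varphi_t$, and the constant is zero if $\eta=0$. So $\hat P_t$ is the conditional posterior.

Suppose $x_f\not\models\varphi_f$ at step $t$. By Lemma 5, its sample has $N>K$ members so far. At each member exactly one of $x_f$ and $x_f^*$ contradicts the reading. Therefore

$$c_{t,f}(x_f)-c_{t,f}(x_f^*)=\sum yv^*>\mu N-\gamma N/3\ge2\gamma N/3.$$

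Since $\theta\le(1-\gamma)/(1+\gamma)\le\exp(-2\gamma)$, the likelihood ratio satisfies

$$\theta^{\,c_{t,f}(x_f)-c_{t,f}(x_f^*)}\le\exp(-\gamma^2N).\tag{5}$$

This is at most $\varepsilon p/n$. The posterior is a product over fluents and $\pi_f(x_f^*)\ge p$, so $P_t(\neg\varphi_f)\le\varepsilon/n$. Hence $P_t(\neg\varphi_t)\le\varepsilon$, and this probability is the total variation distance in question. ∎

For the uniform prior take $p=1/H$. If $k,\gamma,\varepsilon,\delta$ are fixed and $n$ is at most polynomial in $m$, then $K=O(m)$ and $\Lambda=O(\log m)$. The memory is then $O(nm^{k+2}\log m)$.

### 4.3 A Lower Bound

The lower bound applies even to algorithms that report only the probabilities of single effects.

An *$(\varepsilon,\delta)$-filter* reads the run once. It may use unlimited computation, a free clock, and a read-only random string $\omega$. From these and its memory, it reports after each step an estimate of $P_t(x_f(a)=+)$ for every $f$ and $a$, under the uniform prior. For every $x^*$ and every fixed finite sequence $(a_t,O_t)$ with gap $k$, all its reports must be within $\varepsilon$ with probability at least $1-\delta$. Its memory is the largest number of bits that it keeps between steps.

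**Theorem 10** *Fix $k\ge1$ and $\eta\in(0,1/2)$. There are $\varepsilon_0,\delta_0>0$, depending only on $\eta$, such that for all $n$ and all sufficiently large $m$, every $(\varepsilon_0,\delta_0)$-filter for always-executable STRIPS actions needs*

$$\Omega\big((n+\min(n,m)\log m)\,m^{k+2}\big)$$

*bits. The implied constant depends only on $k$ and $\eta$.*

**Proof.** The run has two phases. The first presents a large amount of data. The second makes one posterior probability depend on a chosen piece of that data.

*Parameters.* Put

$$\lambda=\frac{1-\eta}{\eta},\qquad\beta=\frac1{2+2\lambda},\qquad\varepsilon_0=\frac{\beta\min(1,\ln\lambda)}{20},\qquad\delta_0=\frac\eta{100}.$$

Choose an integer $\kappa$ with $(1+2/\lambda)^\kappa\ge\lambda^4$. Let $h=\lfloor(m-2)/(k+\kappa+35)\rfloor$ and $\nu=\min(n,h)$, and choose $s$ with $16h\le2^s<32h$. Divide the fluents into $\nu$ nonempty classes. Among the $m$ actions, name the following distinct ones:

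- *on* and *off*;
- $r_i$ and $r_i'$ for each class $i$;
- groups $A_1,\dots,A_{k+1}$ of $h$ actions each;
- a pool of $2^s$ actions, identified with $\{0,1\}^s$;
- $b_1,\dots,b_{\kappa h}$.

*Phase I.* For every class $i$ and tuple $\alpha\in A_1\times\dots\times A_{k+1}$, in a fixed order, execute the episode

$$r_i,\ \ \alpha_1,\dots,\alpha_k,\ \ r_i',\ \ \alpha_{k+1},\ \ q_1,\dots,q_h.$$

Each episode has its own word $q_1\dots q_h$ over the pool, to be chosen later. Every fluent is read after every action, except during $\alpha_1,\dots,\alpha_k$. There, the fluents of class $i$ are read only after $\alpha_k$, and the others only after $\alpha_1$. This schedule has gap $k$.

*Queries.* A query consists of a tuple $\alpha$ and a subset $Z$ of the pool. It specifies a true hypothesis. A fluent of class $i$ starts at $-$, and the effects on it are:

- $+$ for *on*, all $b_l$, and all $r_{i'}$ with $i'\ne i$;
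- $0$ for $r'_i$, all of $A_1$, the actions $\alpha_2,\dots,\alpha_{k+1}$, and all of $Z$;
- $-$ for every other action.

In episodes of its own class, the fluent has value $-$ at every reading. In other episodes it has value $+$ at its first two readings and $-$ at the rest. So the distribution of the Phase I readings depends on neither the query nor the words.

Fix a fluent $f$ of class $i$, and change the effect of $\alpha_1$ on $f$ to $+$. Predictions in episodes of other classes do not change. In episodes of class $i$, the prediction changes from $-$ to $+$ at exactly these readings:

- after $\alpha_k$ and after $r_i'$, in each of the $h$ episodes whose tuple begins with $\alpha_1,\dots,\alpha_k$;
- in episode $(i,\alpha)$, after $\alpha_{k+1}$ and after each letter of the longest prefix of its word whose letters all lie in $Z$.

Let $T=T(f,\alpha,Z)$ be the sum of these readings. The change multiplies the Phase I likelihood by $\lambda^T$. The sum has between $2h$ and $4h$ independent terms of mean $-\mu$. Thus $|T|\le4h$, and by Hoeffding's inequality $\Pr(T>0)\le\exp(-\mu^2h)\le\delta_0$ for large $m$.

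**Claim.** *For any fixed words, $f$, $\alpha$ and $Z$, the value $T$ can be recovered with probability at least $1-3\delta_0$ from $(f,\alpha,Z)$, the string $\omega$, and the filter's memory after Phase I.*

To prove the claim, the decoder continues the filter on a simulated Phase II. It uses the query's true hypothesis and fresh noise, and reads every fluent after every action. Phase II begins with *off*, so the decoder knows all true values in it. The two phases together have the distribution of a real run under that hypothesis.

Let $N$ be a large integer. First, for each action $d$ other than $\alpha_1$ and the $b_l$, repeat the sequence $(\textit{off},d,\textit{on},d)$ $N$ times. Then execute stages $l=1,\dots,\kappa h$. Stage $l$ consists of *off*, then $b_l$, then $N$ copies of $\alpha_1$. Let $y^{(l)}$ be the reading of $f$ after $b_l$.

After stage $l$, call $x_f$ *plausible* if it has the true effect for every action $d$ above and one of the following holds:

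- $x_f(\alpha_1)=+$;
- $x_f(\alpha_1)=0$ and $x_f(b_1)=\dots=x_f(b_l)=+$.

Every other $x_f$ differs from the truth at $N$ or more readings. Indeed, agreement on one repetition with $d=\textit{off}$ forces the effects of *on* and *off*. Given these, agreement on one repetition for any $d$ forces the effect of $d$. The remaining implausible hypotheses predict $-$ at all $N$ copies of $\alpha_1$ in some stage.

Apply Lemma 7 and (5) with $\gamma=\mu$. For $N$ large enough in terms of $m$ and $\eta$, with probability at least $1-\delta_0$ the implausible hypotheses have total posterior at most $\varepsilon_0$ after every stage.

Conditioned on plausibility, the odds of $x_f(\alpha_1)=+$ after stage $l$ are

$$G_l=\lambda^T\prod_{l'\le l}\big(1+2\lambda^{-y^{(l')}}\big).\tag{6}$$

To see this, note that plausible hypotheses with $x_f(\alpha_1)=0$ predict all true values. When $x_f(\alpha_1)=+$, the effect of $b_{l'}$ matters only at the reading $y^{(l')}$. There the effect $+$ has relative likelihood $1$, and each of the other two has relative likelihood $\lambda^{-y^{(l')}}$. The initial value and the unexecuted actions contribute the same factor to both sides.

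With probability at least $1-3\delta_0$, the filter is accurate, the implausible mass is small, and $T\le0$. In that case the report for $(f,\alpha_1)$ after each stage $l$ is within $2\varepsilon_0$ of $G_l/(1+G_l)$.

Each factor in the product (6) lies in $[1+2/\lambda,\,1+2\lambda]$. Also $\lambda^T\le1$ and $G_{\kappa h}\ge\lambda^{-4h}\lambda^{4h}=1$. So some stage has $1\le G_l\le1+2\lambda$, and its report lies in $[3\beta/4,\,1-3\beta/4]$.

The decoder takes any stage whose report lies in this interval. Both the report and $G_l/(1+G_l)$ then lie in $[\beta/2,\,1-\beta/2]$, where $z\mapsto\ln(z/(1-z))$ has derivative at most $4/\beta$. This determines $\ln G_l$ to within $8\varepsilon_0/\beta<\tfrac12\ln\lambda$. The decoder knows the product in (6), so it obtains the integer $T$ by rounding. The claim follows.

We use the claim twice. Write $\mathrm{Ent}$ for binary entropy. By Fano's inequality [4], a bit that can be guessed from some data with error probability at most $z\le1/2$ has conditional entropy at most $\mathrm{Ent}(z)$ given those data.

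*The memory contains the readings.* Fix words with distinct letters. For $f$ in class $i$, the reading of $f$ after $q_j$ in episode $(i,\alpha)$ equals

$$T(f,\alpha,\{q_1,\dots,q_j\})-T(f,\alpha,\{q_1,\dots,q_{j-1}\}).$$

It can therefore be recovered with error probability at most $6\delta_0\le\eta/2$. There are $nh^{k+2}$ such readings. They are independent, and each has entropy $\mathrm{Ent}(\eta)$. By subadditivity of entropy, their mutual information with the memory, given $\omega$, is at least

$$nh^{k+2}\big(\mathrm{Ent}(\eta)-\mathrm{Ent}(\eta/2)\big).\tag{7}$$

*The memory contains the words.* Now choose all letters independently and uniformly. They are independent of the vector $Y$ of Phase I readings. Fix an episode $(i,\alpha)$, a fluent $f$ of class $i$, a position $j<h$, and one of the $s$ coordinates. We guess that coordinate of $q_j$ from the memory, $\omega$, $Y$ and $q_1,\dots,q_{j-1}$.

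Let $Z$ consist of $q_1,\dots,q_{j-1}$ and all pool actions with a $1$ in that coordinate. Its complement contains at least $7/16$ of the pool. From $Y$, compute the value $T^0$ that $T$ would have if the longest prefix in $Z$ had length $j-1$. Guess $1$ exactly when the decoded value differs from $T^0$.

If $q_j\notin Z$, the coordinate is $0$ and $T=T^0$. This has probability at least $7/16$. If the coordinate is $1$ and $q_{j+1}\notin Z$, then $T=T^0\pm1$. This has probability at least $7/32$. The claim holds for each choice of words, so the guess is correct with probability at least $21/32-3\delta_0>3/5$.

By the chain rule, the mutual information between the words and the memory, given $Y$ and $\omega$, is at least

$$\nu h^{k+1}(h-1)\,s\,\big(1-\mathrm{Ent}(2/5)\big).\tag{8}$$

The memory is at least each of (7) and (8). Since $h=\Theta(m)$ and $s=\Theta(\log m)$, the theorem follows. ∎

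Theorems 9 and 10 together give the following.

**Corollary 11** *Fix $k\ge1$, $\eta\in(0,1/2)$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$. Consider always-executable STRIPS actions, gap $k$, the uniform prior, and $n\le m$. The least memory that keeps the posterior within total variation distance $\varepsilon$ at all times, with probability $1-\delta$, is $\Theta(nm^{k+2}\log m)$ bits.*

For $\eta=0$, Theorem 6 with $K=0$ solves the same problem exactly in $O(nm^k)$ bits.

### 4.4 STRIPS Actions That Can Fail

Now each action $a$ has an unknown precondition $g_a$, which is any Boolean function of at most $w$ fluents, where $1\le w\le n$. A failed attempt leaves the state unchanged. After each attempt the agent is told correctly whether it succeeded.

Steps count attempts, while blocks contain only successful actions and may be empty. Predictions of $x$ are computed along the successful actions. For any prior on pairs $(x,g)$, the posterior is

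$$P_t(x,g)\ \propto\ \pi(x,g)\,\theta^{c_t(x)}\,\chi_t(x,g).$$

Here $\chi_t(x,g)$ is $1$ if $g$, evaluated on the states predicted by $x$, reproduces all reports of success and failure. Otherwise it is $0$.

**Theorem 12** *In this setting, fix $k$ and $w$. Let the run have gap $k$, let $\eta\le(1-\gamma)/2$, and let $\pi(x^*,g^*)\ge p>0$. A deterministic algorithm maintains a summary that, with probability at least $1-\delta$, represents a distribution within total variation distance $\varepsilon$ of $P_t$ for all $t$. Its memory and time per step are polynomial in $n$, $m$, $1/\gamma$ and $\log(1/\varepsilon\delta p)$, and are independent of $t$.*

**Proof.** Run Noisy-SLAF as in Theorem 9, but with

$$K=\lceil18\gamma^{-2}\ln(4H^n/\varepsilon\delta p)\rceil.$$

For each of the $H^n$ hypotheses $x$, take the sample of all readings, of all fluents, at which $x$ and $x^*$ predict different values, with signs $v^*$. With probability at least $1-\delta$, these samples are all $K$-regular and all labels other than $?$ are correct.

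In that case $x^*\models\varphi_t$, and any $x\not\models\varphi_t$ has more than $K$ members in its sample. The calculation (5) bounds its likelihood ratio by $\varepsilon p$. Since $\chi_t\le1$ and $\chi_t(x^*,g^*)=1$, we get $P_t(\neg\varphi_t)\le\varepsilon$. By Lemma 4, it remains to represent $\chi_t$ exactly on the models of $\varphi_t$.

Just before an attempt, give each fluent an *anchor*. If its last reading was dropped, the anchor is the label of that reading. Otherwise it is a pointer to the last stored reading, or to the initial value if there has been no reading. The *pending block* of the fluent consists of the successful actions since then.

For $x\models\varphi_t$, applying the pending block to the value of the anchor gives the value of the fluent before that attempt. This remains true later, since $\varphi_t$ only becomes stronger.

For each attempt and each set $F$ of $w$ fluents, insert a record into a dictionary without duplicates. The record contains the action, its report, the set $F$, and the anchors and pending blocks of the fluents in $F$. To evaluate $\chi_t(x,g)$, choose for each action $a$ a set $F$ containing the fluents on which $g_a$ depends, and check all records for $(a,F)$.

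Fix $F$. Each fluent has at most $J+1$ pointers, with $J$ as in Lemma 5, and each pointer is an anchor for at most $k$ attempts. So at most $wk(J+1)$ records contain a pointer.

In every other record the anchors are signs, and the pending blocks are suffixes of the longest one among them. There are at most $2mM(2k+2)^w$ such records. The dictionary therefore has at most

$$n^w\big(wk(J+1)+2mM(2k+2)^w\big)$$

records, each of $O(w(k\log m+\log nJ))$ bits. A step makes at most $n^w$ insertions. ∎

## 5 Conclusions

For STRIPS actions and fluents that are read every $k$ steps, bounded-memory learning and filtering does not require correct sensors. A bounded number of arbitrary errors can be handled exactly. Independent random errors can be handled for all time, with high probability and to any prescribed accuracy in the posterior. In the setting of Corollary 11, the memory needed is $\Theta(nm^{k+2}\log m)$ bits, compared with $O(nm^k)$ without noise.

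Some questions remain. When $n$ is much larger than $m$ but still polynomial in it, our bounds differ by up to a factor $\log m$. We have not determined the best exponents for unknown preconditions. The proofs also use deterministic, unconditional effects and correct reports of failure, and we do not know how far these assumptions can be relaxed.
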